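\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}^m}
\newcommand{\xs}{x^{\ast}}
\newcommand{\Gs}{G_{\ast}}
\newcommand{\Yo}{Y^{\circ}}
\newcommand{\zo}{z^{\circ}}
\newcommand{\JG}{\mathcal{J}G}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\OG}{\mathrm{O}_{\Gamma}}
\newcommand{\tr}{\operatorname{tr}}

\title{A square-root iteration bound for following the central path of nonconvex semidefinite optimization near a degenerate minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

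\begin{document}
\maketitle

\begin{abstract}
We study how fast the central path of a nonlinear semidefinite optimization problem (NSDP) can be followed near a local minimizer. For linear problems with matrices of order $m$, one Newton step suffices for each reduction of the barrier parameter by a factor $1-\Theta(1/\sqrt m)$. We prove that this remains true locally without convexity. We assume twice continuously differentiable data, the Mangasarian--Fromovitz constraint qualification (MFCQ), and the strong second-order sufficient condition (SSOSC) at each multiplier in the relative interior of the multiplier set. Neither strict complementarity nor nondegeneracy is required, and the setting contains the one in which Okuno constructed the central path. Started near the path with a small barrier parameter, a full-step primal-dual method with a quadratic slack update follows the path with the factor $1-1/(500\sqrt m)$. The data determine where this regime begins, but do not affect the rate. If the second derivatives are Lipschitz continuous and $\Gamma$ is a known bound on $m$, the Lipschitz constant, and a condition number, then accuracy $\varepsilon$ is reached in $\mathrm{O}(\sqrt m\log(\Gamma/\varepsilon))$ Newton steps from any primal point within distance $\Gamma^{-\mathrm{O}(1)}$ of the minimizer. Finally, at a local minimizer satisfying the MFCQ, the path-following guarantees hold uniformly over all nearby problems if and only if the SSOSC holds at every multiplier.
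\end{abstract}

\noindent\textbf{Key words:} nonlinear semidefinite optimization, primal-dual interior-point method, central path, iteration complexity, degeneracy

\section{Introduction}\label{sec:1}
The subject of this paper is the problem
\begin{equation}\label{nsdp}
\text{Minimize}\ \ f(x)\qquad\text{subject to}\ \ G(x)\in\Sm_+,\quad h(x)=0,
\end{equation}
called the NSDP. Here $f:\R^n\to\R$, $G:\R^n\to\Sm$, and $h:\R^n\to\R^s$ are of class $C^2$, and no convexity is assumed. The space of real symmetric matrices of order $m$ is $\Sm$, and $\Sm_+$ and $\Sm_{++}$ are its positive semidefinite and positive definite cones. A diagonal $G$ gives ordinary nonlinear optimization with $m$ inequalities.

Interior-point methods (IPMs) solve \eqref{nsdp} by following the central path, which consists of stationary points of log-barrier problems. Their efficiency depends on how far the barrier parameter $\mu$ can be reduced per Newton step. For linear semidefinite optimization, the self-concordance theory of Nesterov and Nemirovskii \cite{NN} gives the factor $1-\theta/\sqrt m$ with an absolute constant $\theta$, however degenerate or ill-conditioned the problem is. That theory is built on convexity.

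For nonconvex constraints, the known results are of two kinds. Global worst-case bounds are polynomial in the inverse accuracy. Hinder and Ye \cite{HY} find a $\mu$-approximate Fritz John point with $\mathrm{O}(\mu^{-7/4})$ trust-region subproblems, and Arahata, Okuno, and Takeda \cite{AOT} treat second-order stationary points of the NSDP. Local results give superlinear convergence in neighborhoods of unspecified size. Those of Yamashita and Yabe \cite{YY} and Okuno \cite{OkMT} for the NSDP use both the strict complementarity condition (SC) and the nondegeneracy condition (NC). In nonlinear optimization, Wright \cite{Wr} and Vicente and Wright \cite{VW} replaced linear independence by the Mangasarian--Fromovitz constraint qualification (MFCQ), while retaining the SC.

The closest work is by Okuno \cite{Ok}, who extended the analysis of Wright and Orban \cite{WO} to the NSDP. He proved that a unique smooth central path exists under the SC, the MFCQ, and an enhanced second-order sufficient condition (ESOSC), which is imposed at \emph{every} Lagrange multiplier. He also found a region around the path where the Newton equation is uniquely solvable. That paper does not analyze an algorithm, and it lists the removal of the SC as future work.

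Our starting point is that a second-order condition imposed on a whole set of multipliers is a form of self-concordance. The Hessian of the Lagrangian is affine in the multiplier. If it is positive definite on a Dikin ellipsoid of multipliers, then its variation over that ellipsoid is bounded by the Hessian itself, with an absolute constant. This inequality can take the place of convexity.

\subsection*{Contribution}
\begin{enumerate}
\item Assume the MFCQ, and Sun's strong second-order sufficient condition (SSOSC) \cite{Sun} at each multiplier in the relative interior of the multiplier set. This follows from the assumptions of \cite{Ok} and involves neither the SC nor the NC. We prove that a primal-dual method with full steps, started near the central path at a small $\mu$, follows it with $\mu_{k+1}=(1-1/(500\sqrt m))\mu_k$. It reaches accuracy $\varepsilon$ after $\lceil1000\sqrt m\log(1/\varepsilon)\rceil$ steps and uses no constants of the problem (Theorem~\ref{thm:1}).
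\item With a known bound $\Gamma$ on a condition number and Lipschitz second derivatives, a primal point within distance $\Gamma^{-\mathrm{O}(1)}$ of the minimizer is enough to start. The total is $\mathrm{O}(\sqrt m\log(\Gamma/\varepsilon))$ Newton steps (Theorem~\ref{thm:2} and Corollary~\ref{cor:1}).
\item At a local minimizer satisfying the MFCQ, Theorem~\ref{thm:1} holds uniformly over all $C^2$-close problems exactly when the SSOSC holds at every multiplier. Otherwise, arbitrarily close problems have several barrier stationary points, or a singular Newton matrix, at arbitrarily small $\mu$ (Theorem~\ref{thm:3}).
\end{enumerate}
As far as we know, the first two results are new even for nonlinear optimization. They are local, and the rate is linear rather than superlinear.

The method updates a slack matrix $S$ to $(I+K)S(I+K)$. Section~\ref{sec:4} shows that the usual linear update does not admit a data-independent factor. Squared slack variables are classical; see Louren\c{c}o, Fukuda, and Fukushima \cite{LFF} for the NSDP and Ding and Wright \cite{DW} for their relation to IPMs. The update follows a Bures--Wasserstein geodesic \cite{BJL}, and Permenter \cite{Pe} used other geodesics for linear conic problems. Our analysis also borrows the matrix penalty function of Ko\v{c}vara and Stingl \cite{KS}, and the known principle that the SSOSC makes an augmented Lagrangian locally convex (see Wang et al.\ \cite{WDZZ}).

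\subsection*{Notations and terminologies}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the induced norm of a linear or bilinear map, $X\bullet Y:=\tr(X^{\top}Y)$, and $X\succeq Y$ for $X-Y\in\Sm_+$. The Moore--Penrose inverse is $X^{\dag}$. As in \cite{Ok}, $\Delta G(x;d)$ is the derivative of $G$ at $x$ along $d$, $\JG(x)^{\ast}$ is the adjoint of $\Delta G(x;\cdot)$, and $\mathcal L_X(Y):=XY+YX$. We collect the data in $\Phi:=(f,G,h)$. Closeness of data refers to the $C^2$ norm on the unit ball around the point $\xs$ under study. The symbol $\mathrm{O}(\cdot)$ hides only absolute constants.

\subsection*{Organization of the paper}
Section~\ref{sec:2} recalls the optimality conditions and states the method. Section~\ref{sec:3} contains the main analysis, and Section~\ref{sec:4} gives an example and open questions. The longer proofs are in the Appendix.

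\section{Preliminaries}\label{sec:2}
\subsection{KKT conditions for NSDP}
Let $L(x,Y,z):=f(x)-Y\bullet G(x)+z^{\top}h(x)$. A feasible point $\xs$, with $\Gs:=G(\xs)$, is a KKT point if the convex set
\[
\Lambda(\xs):=\{(Y,z)\in\Sm_+\times\R^s\mid \nabla_xL(\xs,Y,z)=0,\ Y\bullet\Gs=0\}
\]
is nonempty. We measure the violation of the KKT conditions at $w=(x,Y,z)$ by
\[
\operatorname{res}(w):=\|\nabla_xL(w)\|+\|h(x)\|+\operatorname{dist}(G(x),\Sm_+)+\operatorname{dist}(Y,\Sm_+)+|Y\bullet G(x)|.
\]
The MFCQ holds at $\xs$ if $\nabla h(\xs)$ has full column rank and some $d$ satisfies $\nabla h(\xs)^{\top}d=0$ and $\Gs+\Delta G(\xs;d)\in\Sm_{++}$. It persists at nearby feasible points of nearby problems. The SC means that $\Gs+Y\in\Sm_{++}$ for some $(Y,z)\in\Lambda(\xs)$.

\subsection{Second-order conditions}\label{sec:22}
Let the columns of $E_{\ast}$ be an orthonormal basis of $\operatorname{Ker}\Gs$.

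\begin{definition}[cf.\ \cite{Sun,WDZZ}]
The SSOSC holds at $(Y,z)\in\Lambda(\xs)$ if
\begin{equation}\label{ssosc}
d^{\top}\nabla^2_{xx}L(\xs,Y,z)d+2Y\bullet\bigl(\Delta G(\xs;d)\,\Gs^{\dag}\,\Delta G(\xs;d)\bigr)>0
\end{equation}
for all nonzero $d$ in $\mathcal D(Y):=\{d\mid\nabla h(\xs)^{\top}d=0,\ Y\Delta G(\xs;d)E_{\ast}=O\}$.
\end{definition}

The second term in \eqref{ssosc} is the sigma term. The ESOSC of \cite{Ok} requires \eqref{ssosc} for all multipliers and all nonzero $d$ in the critical cone
\[
\{d\mid\nabla f(\xs)^{\top}d=0,\ \nabla h(\xs)^{\top}d=0,\ E_{\ast}^{\top}\Delta G(\xs;d)E_{\ast}\succeq O\}.
\]
Suppose that the SC holds and $(Y,z)$ is in the relative interior $\operatorname{ri}\Lambda(\xs)$. Then the range of $Y$ is $\operatorname{Ker}\Gs$. Each $d\in\mathcal D(Y)$ therefore has $E_{\ast}^{\top}\Delta G(\xs;d)E_{\ast}=O$ and $\nabla f(\xs)^{\top}d=0$, so it is critical. Hence \emph{the SC and the ESOSC imply the SSOSC on $\operatorname{ri}\Lambda(\xs)$}.

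\subsection{BKKT conditions and central path}
For $\mu>0$, we call $w=(x,Y,z)$ a barrier KKT (BKKT) triplet, and $x$ a BKKT point, if
\[
\nabla_xL(w)=0,\qquad G(x)\in\Sm_{++},\qquad Y=\mu G(x)^{-1},\qquad h(x)=0.
\]
A path of BKKT triplets is a central path. As in \cite{Ok}, $\mathcal A(w)$ denotes the Jacobian of the map $w\mapsto(\nabla_xL(w),\mathcal L_{G(x)}Y,h(x))$. The next lemma collects two standard facts; see Appendix~\ref{app:1} for a proof.

\begin{lemma}\label{lem:std}
Let the MFCQ hold at a feasible point $\xs$.
\begin{enumerate}
\item Let $\Phi_j\to\Phi$, $x^j\to\xs$, and $Y_j\succeq O$. If $\nabla_xL_j(x^j,Y_j,z^j)\to0$ and $Y_j\bullet G_j(x^j)\to0$, then $\{(Y_j,z^j)\}$ is bounded and its accumulation points lie in $\Lambda(\xs)$.
\item Let $\xs$ be a strict local minimizer and $\rho>0$. Every problem close enough to $\Phi$ has a KKT point within distance $\rho$ of $\xs$. For all $\mu>0$ below a common threshold, it also has a BKKT point within that distance which locally minimizes its barrier function $f-\mu\log\det G$ subject to its equality constraints.
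\end{enumerate}
\end{lemma}

\subsection{A path-following method}
An iterate is $u=(x,S,Y,z)\in\R^n\times\Sm_{++}\times\Sm\times\R^s$. Consider the barrier problem in the form
\[
\min_{d\in\R^n,\,K\in\Sm}\ f(x+d)-2\mu\log\det(I+K)\quad\text{s.t.}\quad G(x+d)=(I+K)S(I+K),\ \ h(x+d)=0.
\]
The Newton equation for its optimality conditions, at $(d,K)=(0,O)$ and with multipliers $(Y,z)$, is the following square system in $(d,K,W,\zeta)\in\R^n\times\Sm\times\Sm\times\R^s$:
\begin{align}
\nabla^2_{xx}L(x,Y,z)d-\JG(x)^{\ast}W+\nabla h(x)\zeta&=-\nabla_xL(x,Y,z),\label{N1}\\
\Delta G(x;d)-\mathcal L_SK&=S-G(x),\label{N2}\\
\nabla h(x)^{\top}d&=-h(x),\label{N3}\\
\mathcal L_SW+YKS+SKY+2\mu K&=2\mu I-\mathcal L_SY.\label{N4}
\end{align}
The \emph{Newton step at $\mu$} maps $u$ to $u_+:=(x+d,\ (I+K)S(I+K),\ Y+W,\ z+\zeta)$.

\begin{algo}\label{alg}
Given $u^0$ and $\mu_0>0$, for $k=0,1,\dots$ obtain $u^{k+1}$ from $u^k$ by one Newton step at $\mu_k$, and set $\mu_{k+1}:=\bigl(1-\frac{1}{500\sqrt m}\bigr)\mu_k$.
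\end{algo}

The iterates need not be feasible for \eqref{nsdp}.

\begin{remark}\label{rem:A}
At a BKKT triplet $w$ with $S=G(x)$, the left side of \eqref{N4} equals $\mathcal L_SW+\mathcal L_Y\mathcal L_SK$. Eliminating $K$ by \eqref{N2} shows that \eqref{N1}--\eqref{N4} is nonsingular exactly when $\mathcal A(w)$ is.
\end{remark}

\section{Main analysis}\label{sec:3}
\subsection{Assumptions and outline of analysis}
\begin{assumption}\label{ass}
The KKT point $\xs$ satisfies the MFCQ, and the SSOSC holds at every $(Y,z)\in\operatorname{ri}\Lambda(\xs)$.
\end{assumption}

We work with a quantitative version. For $\Gamma\ge\max(m,2)$, let $\tau:=1/\Gamma$, $A(d):=\Delta G(\xs;d)$, $Q_{\ast}:=(\Gs+\tau I)^{-1}$, and
\begin{align*}
\Lambda_{\Gamma}&:=\{(Y,z)\in\Sm_+\times\R^s\mid\|\nabla_xL(\xs,Y,z)\|\le\tau,\ Y\bullet\Gs\le\tau\},\\
q(Y,z;d)&:=d^{\top}\nabla^2_{xx}L(\xs,Y,z)d+2Y\bullet\bigl(A(d)Q_{\ast}A(d)\bigr)+\Gamma\|\nabla h(\xs)^{\top}d\|^2 .
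\end{align*}
The set $\Lambda_\Gamma$ is convex, and $q$ is affine in $(Y,z)$.

\begin{definition}
A KKT point $\xs$ satisfying the MFCQ is \emph{$\Gamma$-regular} if:
\begin{enumerate}
\item[(R1)] $\|\Gs\|$, $\|D\Phi(\xs)\|_{\rm op}$, and $\|D^2\Phi(\xs)\|_{\rm op}$ are at most $\Gamma$;
\item[(R2)] $\|(Y,z)\|\le\Gamma$ on $\Lambda_{\Gamma}$;
\item[(R3)] there is $(\Yo,\zo)\in\Lambda(\xs)$ such that $q(Y,z;d)\ge\tau\|d\|^2$ for all $d\in\R^n$ and all $(Y,z)\in\Lambda_{\Gamma}$ with $Y\succeq\Yo/(10m)$.
\end{enumerate}
\end{definition}

We regard $\Gamma$ as a condition number. The property is preserved when $\Gamma$ increases.

\begin{proposition}\label{prop:reg}
Under Assumption~\ref{ass}, $\xs$ is $\Gamma$-regular for some $\Gamma$. If moreover the SSOSC holds on all of $\Lambda(\xs)$, then a single $\Gamma$ serves for all KKT points near $\xs$ of all problems close to $\Phi$.
\end{proposition}
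\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

\paragraph{Goal and outline of the analysis.} We aim to show that Algorithm~\ref{alg} stays near the central path. We prove the following claims in turn.
\begin{description}
\item[Claim (i)] For each small $\mu$ there is at most one BKKT point near $\xs$, and its multiplier lies, up to a small shift, well inside the set in (R3) (Proposition~\ref{prop:loc}).
\item[Claim (ii)] In suitable local norms, $q$ is Lipschitz continuous in the multiplier with constant $2$ (Proposition~\ref{prop:sc}).
\item[Claim (iii)] A Newton step halves a proximity measure on a neighborhood of absolute size (Proposition~\ref{prop:newton}).
\end{description}

\paragraph{Additional notations and symbols used hereafter.} Unless stated otherwise, $\xs$ is $\Gamma$-regular and $(\Yo,\zo)$ is fixed as in (R3). Let $\eta:=\Gamma^{-c}$, where $c$ is a large absolute constant. A radius $r\in(0,\eta]$ is \emph{$c$-admissible} if
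\[
\|D^2\Phi(x)-D^2\Phi(\xs)\|_{\rm op}\le\eta\quad\text{for all }x\in\ball:=\{x\mid\|x-\xs\|\le r\}.
\]
Such a radius exists by continuity. We fix one and consider only $\mu\le\bar\mu:=r^{16}$, so that $\mu^{1/16}\le\eta$.

We write $a\lesssim b$ if $a\le\Gamma^Cb$ for an absolute constant $C$ \emph{that does not depend on $c$}, and $\OG(b)$ for a quantity whose norm is $\lesssim b$. Increasing $c$ makes a quantity $\OG(\eta)$ smaller than any prescribed power of $\tau$, and hence than any prescribed absolute constant. We make finitely many requirements of this kind, and they determine $c$. On $\ball$, the values of $G$, $D\Phi$, and $D^2\Phi$ differ from those at $\xs$ by $\OG(\eta)$.

\subsection{Proof of Claim (i): location and uniqueness of BKKT points}
\begin{lemma}\label{lem:mult}
For $x\in\ball$, $Y\succeq O$, and $z,\zeta\in\R^s$,
\begin{equation}\label{mult}
\|(Y,z)\|\lesssim1+\|\nabla_xL(x,Y,z)\|+Y\bullet\Gs,\qquad\|\zeta\|\lesssim\|\nabla h(x)\zeta\|.
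\end{equation}
If $\nabla_xL(x,Y,z)$, $Y\bullet S$, and $S-\Gs$ are $\OG(\eta)$ for some $S$, then $\nabla_xL(\xs,Y,z)$ and $Y\bullet\Gs$ are $\OG(\eta)$, and $(Y,z)\in\Lambda_{\Gamma}$.
\end{lemma}
\begin{proof}
Let $e:=\max(\tau,\|\nabla_xL(\xs,Y,z)\|,Y\bullet\Gs)$. Then $(1-\tau/e)(\Yo,\zo)+(\tau/e)(Y,z)\in\Lambda_{\Gamma}$, so (R2) gives $\|(Y,z)\|\le\Gamma+2\Gamma^2e$. Applying (R2) to $(\Yo,\zo+\zeta)$ with $\zeta$ rescaled gives $\|\zeta\|\le2\Gamma^2\|\nabla h(\xs)\zeta\|$. Replacing $\xs$ by $x$, or $\Gs$ by $S$, causes errors $\OG(\eta)(1+\|(Y,z)\|)$ and $\OG(\eta)\|\zeta\|$, whose unbounded parts are absorbed into the left sides. This proves \eqref{mult}, and also $\|(Y,z)\|\lesssim1$ in the last assertion, from which the rest follows.
\end{proof}

\begin{proposition}\label{prop:loc}
Every feasible $x\in\ball$ satisfies $f(x)\ge f(\xs)+\frac{\tau}{4}\|x-\xs\|^2$. For each $\mu\in(0,\bar\mu]$ there is at most one BKKT triplet $(x,Y,z)$ with $x\in\ball$, and it satisfies
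\[
\|x-\xs\|^2\le4m\Gamma\mu,\qquad Y+\Gamma\mu I\succeq\Yo/(2m).
\]
\end{proposition}
\begin{proof}
Let $(x,Y,z)$ be such a triplet, or else $(\xs,\Yo,\zo)$ with $\mu=0$. Put
\[
U:=Y+\Gamma\mu I,\qquad Q:=(G(x)+\tau I)^{-1},\qquad T:=\tau I-\tau^2Q\succeq O.
\]
In both cases $UT=\mu I$ and $\tau^2QUQ=Y-\mu Q$. By Lemma~\ref{lem:mult}, $(Y,z)$ and $(U,z)$ lie in $\Lambda_\Gamma$. For a feasible $x'\in\ball$, define $Q'$ and $T'$ likewise, and let $d:=x'-x$ and $D:=G(x')-G(x)$. The identity $Q-Q'=Q(D-DQ'D)Q$ gives
\[
U\bullet(T'-T)=(Y-\mu Q)\bullet(D-DQ'D).
\]
Expanding $L(\cdot,Y,z)$ at $x$ gives $f(x')-f(x)=Y\bullet D+\frac12d^{\top}\nabla^2_{xx}L(\xs,Y,z)d+\OG(\eta\|d\|^2)$. Also, $D-A(d)$ and $\nabla h(\xs)^{\top}d$ are $\OG(\eta\|d\|)$, and $Q'=Q_{\ast}+\OG(\eta)$. Hence
\begin{equation}\label{growth}
f(x')-f(x)=U\bullet(T'-T)+\mu Q\bullet D+\tfrac12q(Y,z;d)+\OG(\eta\|d\|^2).
\end{equation}
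At $(\xs,\Yo,\zo)$, this and (R3) prove the first assertion.

Now let $\mu>0$. Add \eqref{growth} for the ordered pairs $(x,\xs)$ and $(\xs,x)$. Since $U\bullet T=m\mu$ and $Q\bullet G(x)\le m$, we obtain
\begin{equation}\label{gap}
2m\mu\ge\Yo\bullet T+q\Bigl(\frac{Y+\Yo}{2},\frac{z+\zo}{2};x-\xs\Bigr)+\OG(\eta\|x-\xs\|^2).
\end{equation}
By (R3), the last two terms sum to at least $\frac\tau2\|x-\xs\|^2$. This bounds $\|x-\xs\|$. It also gives $\Yo\bullet T\le2m\mu$, and so $\Yo\preceq2m\mu T^{-1}=2mU$.

Finally, let $(x',Y',z')$ be a second triplet for the same $\mu$. Adding \eqref{growth} for $(x,x')$ and $(x',x)$ yields
\[
0=\mu(T^{-1}-T'^{-1})\bullet(T'-T)+\mu(Q-Q')\bullet D+q\Bigl(\frac{U+U'}{2},\frac{z+z'}{2};d\Bigr)+\OG(\eta\|d\|^2).
\]
The first two terms are nonnegative because $-\log\det$ is convex. Thus (R3) forces $d=0$. Then $Y=Y'$, and $z=z'$ by \eqref{mult}.
\end{proof}

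\subsection{Proof of Claim (ii): self-concordance with respect to the multipliers}
For $u=(x,S,Y,z)$ and $\mu>0$, we use the residuals
\[
g:=\nabla_xL(x,Y,z),\qquad R:=G(x)-S,\qquad B:=Y-\mu S^{-1},
\]
and the commuting matrices
\[
Q:=(S+\tau I)^{-1},\qquad P:=SQ,\qquad T:=\tau P,\qquad U:=\mu T^{-1}=\mu S^{-1}+\Gamma\mu I.
\]
Note that $S=T+SQS$ and $Y+\Gamma\mu I=U+B$. When $q(Y,z;\cdot)$ is positive definite, we define the local norms
\begin{gather*}
|d|:=\sqrt{q(Y,z;d)/\mu},\qquad|K|:=\|U^{-1/2}KU^{1/2}\|,\qquad|W|_{\ast}:=\|U^{-1/2}WU^{-1/2}\|,\\
|(W,\zeta)|_{\ast}:=\max\bigl(|W|_{\ast},\ \Gamma\|\JG(\xs)^{\ast}W-\nabla h(\xs)\zeta\|\bigr).
\end{gather*}

\begin{definition}
The point $u$ is \emph{$\delta$-centered at $\mu$} if $q(Y,z;\cdot)$ is positive definite and
\begin{enumerate}
\item[(C1)] $|B|_{\ast}\le\delta$;
\item[(C2)] $g^{\top}d+2\tr(A(d)PB)\le\delta\mu|d|$ for all $d\in\R^n$;
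\item[(C3)] $W\bullet R-\zeta^{\top}h(x)\le\delta\mu|(W,\zeta)|_{\ast}$ for all $(W,\zeta)\in\Sm\times\R^s$;
\item[(C4)] $\|g\|\le\delta\mu^{3/8}$, $\|R\|\le\delta\mu^{3/8}$, and $\|RU^{1/2}\|\le\delta\mu^{5/8}$.
\end{enumerate}
\end{definition}

Condition (C3) measures infeasibility mainly against directions in which the multiplier is free to move. It tolerates a larger residual if a small change of $x$ can remove it. Condition (C4) only serves to control remainders. The algorithm never evaluates these quantities. We shall use the hypothesis
\begin{equation}\label{H}
u\text{ is $\delta$-centered at }\mu\le\bar\mu,\qquad\delta\le\tfrac1{200},\qquad\|x-\xs\|\le r/2,\qquad U\succeq\Yo/(4m).
\end{equation}
The linear part of $q$ in the multiplier is given by the symmetric bilinear form
\[
q'(W,\zeta;d,d'):=-W\bullet D^2G(\xs)[d,d']+\zeta^{\top}D^2h(\xs)[d,d']+2\tr\bigl(A(d')Q_{\ast}A(d)W\bigr),
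\]
that is, $q(Y+W,z+\zeta;d)=q(Y,z;d)+q'(W,\zeta;d,d)$.

\begin{proposition}\label{prop:sc}
Under \eqref{H}, we have $(U+B,z)\in\Lambda_\Gamma$ and, for all $d,d',W,\zeta$,
\begin{gather}
\|U\|+\|(Y,z)\|\lesssim1,\qquad\|S-\Gs\|\lesssim\eta,\qquad\|SU\|\lesssim\mu,\qquad\|h(x)\|\lesssim\delta\mu,\label{basic1}\\
\|d\|\lesssim\sqrt\mu\,|d|,\qquad\|(W,\zeta)\|\lesssim|(W,\zeta)|_{\ast},\label{basic2}\\
q'(W,\zeta;d,d')\le2\mu\,|(W,\zeta)|_{\ast}\,|d|\,|d'|.\label{sc}
\end{gather}
\end{proposition}
\begin{proof}
Condition (C4) gives $\|S-\Gs\|\lesssim\eta$, and hence $SU=\mu(I+\Gamma S)=\OG(\mu)$. By (C1), $(1-\delta)U\preceq U+B\preceq(1+\delta)U$. Moreover $\nabla_xL(x,U+B,z)=g+\OG(\mu)$. Lemma~\ref{lem:mult} therefore shows that $(U+B,z)\in\Lambda_{\Gamma}$, and that $\nabla_xL(\xs,U+B,z)$ and $U\bullet\Gs$ are $\OG(\eta)$. Now (R2), and (C3) with $W=O$, complete \eqref{basic1}. By (R3),
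\[
q(Y,z;d)=q(U+B,z;d)+\OG(\mu\|d\|^2)\ge\tfrac\tau2\|d\|^2,
\]
which is the first bound in \eqref{basic2}. The second follows from $\|U\|\lesssim1$ and \eqref{mult}.

Let $|(W,\zeta)|_{\ast}\le1$ and $(Y_{\pm},z_{\pm}):=(U+B\pm W/2,\ z\pm\zeta/2)$. Then
\[
\Yo/(10m)\preceq(\tfrac12-\delta)U\preceq Y_{\pm}\preceq2U,\qquad\|\nabla_xL(\xs,Y_{\pm},z_{\pm})\|\le\tfrac\tau2+\OG(\eta),\qquad Y_{\pm}\bullet\Gs\lesssim\eta.
\]
So (R3) applies to both pairs, and
\[
q(Y,z;d)\pm\tfrac12q'(W,\zeta;d,d)=q(Y_{\pm},z_{\pm};d)+\OG(\mu\|d\|^2)\ge0.
\]
Thus $\pm q'(W,\zeta;d,d)\le2\mu|d|^2$. Since $q'$ is symmetric and $|\cdot|$ is a Euclidean norm, \eqref{sc} follows.
\end{proof}

\subsection{Proof of Claim (iii): contraction of the Newton step}
\begin{proposition}\label{prop:newton}
Under \eqref{H}, the system \eqref{N1}--\eqref{N4} has a unique solution, and
\[
|d|\le3\delta,\qquad|K|\le3\delta,\qquad|(W,\zeta)|_{\ast}\le8\delta.
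\]
The new point $u_+$ has $S_+\in\Sm_{++}$, is $(\delta/2)$-centered at $\mu$, and satisfies $(1-7\delta)U\preceq U_+\preceq(1+7\delta)U$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

The mechanism is as follows. After a step, the curvature of the constraints and the curvature of the cone produce errors that may each be large. Because of the quadratic update of $S$, they appear only in the combination $q'$, which \eqref{sc} controls.

\begin{remark}\label{rem:tilt}
Propositions~\ref{prop:sc} and \ref{prop:newton} remain true if a fixed vector $p$ with $\|p\|\le\mu$ is added to $\nabla f$ in (C2), (C4), and \eqref{N1}. Indeed, the first proof uses only $\nabla_xL(x,Y,z)=\OG(\eta)$, and in the second $p$ cancels from the new gradient \eqref{gplus}.
\end{remark}

Let $\mathcal N(\mu)$ be the set of points that are $\frac1{200}$-centered at $\mu$ and satisfy $\|x-\xs\|\le r/4$ and $U\succeq\Yo/(3m)$. The next lemma shows that the last two inequalities then hold with room to spare.

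\begin{lemma}\label{lem:recenter}
Let $\mu\le\bar\mu$ and $u\in\mathcal N(\mu)$. Repeated Newton steps at $\mu$ from $u$ converge to a BKKT triplet whose $x$-component is in $\ball$. Moreover, $\|x-\xs\|\lesssim\sqrt\mu$ and $U\succeq\Yo/(2.2m)$.
\end{lemma}
\begin{proof}
Let $\delta_j:=2^{-j}/200$. By induction with Proposition~\ref{prop:newton}, the $j$th point is $\delta_j$-centered and satisfies $\|x^j-x\|\lesssim\sqrt\mu$ and $0.93U\preceq U_j\preceq1.08U$. So \eqref{H} persists. By \eqref{basic2}, the increments of $(x^j,Y_j,z^j)$ are summable. All residuals tend to zero and $\mu S_j^{-1}\preceq1.08U$, so the limit is a BKKT triplet. Proposition~\ref{prop:loc}, applied to the limit, gives the two bounds.
\end{proof}

\begin{lemma}\label{lem:mu}
Suppose that \eqref{H} holds with $\delta=\frac1{400}$ and that $|\mu'/\mu-1|\le1/(500\sqrt m)$. Then $u$ is $\frac1{200}$-centered at $\mu'$.
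\end{lemma}
\begin{proof}
Only the residual $B$ changes, namely by $(\mu-\mu')S^{-1}$. Since $O\preceq TS^{-1}\preceq I$, this change has $|\cdot|_{\ast}$-norm at most $\frac1{500}$. The left side of (C2) changes by $2(\mu-\mu')\tr(A(d)Q)=\OG(\sqrt\mu)\,\mu|d|$, which is at most $\frac1{500}\mu|d|$. Passing from $\mu$ to $\mu'$ in the norms and right sides costs a factor at most $\frac{500}{499}$. Finally, $\frac{500}{499}(\frac1{400}+\frac1{500})<\frac1{200}$.
\end{proof}

\subsection{Main claim I: a square-root iteration bound}
\begin{theorem}\label{thm:1}
There are absolute constants $c$ and $C$ with the following property. Let $\xs$ be $\Gamma$-regular, as it is for some $\Gamma$ under Assumption~\ref{ass}. Let $r$ be $c$-admissible and $\bar\mu=r^{16}$.
\begin{enumerate}
\item The point $\xs$ is a strict local minimizer. For each $\mu\in(0,\bar\mu]$ there is exactly one BKKT triplet $w(\mu)=(x(\mu),Y(\mu),z(\mu))$ with $\|x(\mu)-\xs\|\le r$. The path $w(\cdot)$ is of class $C^1$, $\mathcal A(w(\mu))$ is nonsingular, and $(x(\mu),G(x(\mu)),Y(\mu),z(\mu))\in\mathcal N(\mu)$.
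\item If $\mu_0\le\bar\mu$ and $u^0\in\mathcal N(\mu_0)$, then Algorithm~\ref{alg} is well defined. For all $k$, we have $u^k\in\mathcal N(\mu_k)$ and
\begin{equation}\label{rate}
\|x^k-\xs\|+\operatorname{res}(x^k,Y_k,z^k)\le\Gamma^C\sqrt{\mu_k}\le\exp\Bigl(-\frac{k}{1000\sqrt m}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Strict minimality and uniqueness are in Proposition~\ref{prop:loc}. That proposition and (R3) also show that a BKKT triplet with $x\in\ball$, together with $S=G(x)$, is $0$-centered and lies in $\mathcal N(\mu)$. By Lemma~\ref{lem:std}, such triplets exist for all small $\mu$. If one exists for $\mu$, then Lemmas~\ref{lem:mu} and \ref{lem:recenter} give one for every $\mu'\le\bar\mu$ with $\mu\le\mu'\le(1+1/(500\sqrt m))\mu$. Hence they exist on all of $(0,\bar\mu]$. Proposition~\ref{prop:newton} and Remark~\ref{rem:A} give nonsingularity. The implicit function theorem and uniqueness then give differentiability.

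Next let $u^k\in\mathcal N(\mu_k)$. By Lemma~\ref{lem:recenter} and Proposition~\ref{prop:newton}, $u^{k+1}$ exists and is $\frac1{400}$-centered at $\mu_k$, with $\|x^{k+1}-\xs\|\lesssim\sqrt{\mu_k}$ and $U\succeq0.965\,\Yo/(2.2m)$. Reducing $\mu$ multiplies $U$ by at least $0.998$. So Lemma~\ref{lem:mu} yields $u^{k+1}\in\mathcal N(\mu_{k+1})$.

It remains to bound the residual on $\mathcal N(\mu)$. The bound $\|x-\xs\|\lesssim\sqrt\mu$ controls the primal infeasibility, and $Y\succeq-\Gamma\mu I$ by (C1). From \eqref{basic1} we get $\|PU^{1/2}\|\lesssim\sqrt\mu$. Thus $\|PB\|\lesssim\sqrt\mu$, and (C2) gives $\|g\|\lesssim\sqrt\mu$. Lastly, $|Y|_{\ast}\le\sqrt m+\delta$, so
\[
|Y\bullet G(x)|\le|Y|_{\ast}\bigl(\|SU\|+\|U^{1/2}RU^{1/2}\|\bigr)\lesssim\sqrt\mu .
\]
This proves the first inequality in \eqref{rate}. The second holds because $\Gamma^C\sqrt{\mu_0}\le1$.
\end{proof}

\subsection{Main claim II: starting from a primal point}
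Theorem~\ref{thm:1} needs a well-centered multiplier, which is hard to guess when $\Lambda(\xs)$ is not a singleton. It can be computed at a cost of the same order. We first center a convex model with a large proximal term, and then remove that term gradually.

\begin{theorem}\label{thm:2}
There is an absolute constant $c'\ge c$ with the following property. Let $\xs$ be $\Gamma$-regular, let $r$ be $c'$-admissible, and let $0<\mu_0\le r^{16}$. Given $\Gamma$, $\mu_0$, and any $\hat x$ with $\|\hat x-\xs\|\le\mu_0^2$, one can compute in $\mathrm{O}(\sqrt m\log(1/\mu_0))$ Newton steps a point $u^0$ from which Algorithm~\ref{alg} is well defined and satisfies, for all $k$,
\[
\|x^k-\xs\|+\operatorname{res}(x^k,Y_k,z^k)\le\exp\bigl(-k/(1000\sqrt m)\bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

\begin{corollary}\label{cor:1}
There is an absolute constant $c''$ with the following property. Let $\xs$ be $\Gamma$-regular, and let $D^2\Phi$ be $\Gamma$-Lipschitz on the ball of radius $1/\Gamma$ around $\xs$. Given $\Gamma$, $\varepsilon\in(0,1)$, and any point within distance $\Gamma^{-c''}$ of $\xs$, one can compute $w=(x,Y,z)$ with $\|x-\xs\|+\operatorname{res}(w)\le\varepsilon$ in $\mathrm{O}(\sqrt m\log(\Gamma/\varepsilon))$ Newton steps.
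\end{corollary}
\begin{proof}
Take $r=\Gamma^{-c'-1}$, $\mu_0=r^{16}$, and $c''=32(c'+1)$ in Theorem~\ref{thm:2}.
\end{proof}

\subsection{Main claim III: the exact condition for uniformity}
\begin{theorem}\label{thm:3}
Let $\xs$ be a local minimizer satisfying the MFCQ; we do not assume $\Gamma$-regularity. The following are equivalent.
\begin{enumerate}
\item[(a)] The SSOSC holds at every $(Y,z)\in\Lambda(\xs)$.
\item[(b)] There are $\Gamma$ and $r$ such that every problem close enough to $\Phi$ has a $\Gamma$-regular KKT point within distance $r/4$ of $\xs$, at which $r$ is $c$-admissible. Thus Theorem~\ref{thm:1} applies to all these problems with the same constants.
\item[(c)] There are $\rho,\mu_1>0$ such that every problem close enough to $\Phi$ has, for each $\mu\in(0,\mu_1]$, exactly one BKKT point within distance $\rho$ of $\xs$.
\item[(d)] There are $\rho,\mu_1>0$ such that, for every problem close enough to $\Phi$, $\mathcal A(w)$ is nonsingular at all BKKT triplets with $\mu\le\mu_1$ and $\|x-\xs\|\le\rho$.
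\end{enumerate}
\end{theorem}

For diagonal $G$, condition (a) is Kojima's criterion \cite{Ko} for strong stability of a local minimizer.

\begin{proof}
Assume (a). By Propositions~\ref{prop:reg} and \ref{prop:loc}, $\xs$ is a strict local minimizer. Take the common $\Gamma$ of Proposition~\ref{prop:reg}. Choose $r\le\Gamma^{-c}$ so that $D^2\Phi$ varies by at most $\Gamma^{-c}/2$ on the ball of radius $2r$ around $\xs$. Lemma~\ref{lem:std} then gives (b). By Theorem~\ref{thm:1}, (b) implies (c) and (d) with $\rho=r/2$ and $\mu_1=r^{16}$.

Now suppose that \eqref{ssosc} fails for some $(Y,z)\in\Lambda(\xs)$ and a unit vector $\bar d\in\mathcal D(Y)$. We show that (c) and (d) both fail. Adding an arbitrarily small multiple of $\|x-\xs\|^4$ to $f$, we may assume that $\xs$ is a strict local minimizer. Let $\Pi$ be the orthogonal projector onto $\operatorname{Ker}Y\cap\operatorname{Ker}\Gs$, and set
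\[
S_{\mu}:=\Gs+\mu Y^{\dag}+\mu^{1/3}\Pi,\qquad Y_{\mu}:=\mu S_{\mu}^{-1}=Y+\mu^{2/3}\Pi+\mu\Gs^{\dag}.
\]
Since $YA(\bar d)E_{\ast}=O$, a block computation gives
\[
\mu\|S_{\mu}^{-1/2}A(\bar d)S_{\mu}^{-1/2}\|^2\to2Y\bullet\bigl(A(\bar d)\Gs^{\dag}A(\bar d)\bigr)\qquad(\mu\to0).
\]
Consider the perturbed data $(\tilde f,\tilde G,h)$ with
\[
\tilde f(x):=f(x)-\nabla_xL(\xs,Y_{\mu},z)^{\top}(x-\xs)-a_{\mu}\|x-\xs\|^2,\qquad\tilde G:=G+S_{\mu}-\Gs,
\]
and let $\tilde L$ be their Lagrangian. For $u'=(x',S',Y',z')$ with $S'Y'=\mu I$, put
\[
\kappa(u'):=\min_{\|d\|=1,\ \nabla h(x')^{\top}d=0}\Bigl(d^{\top}\nabla^2_{xx}\tilde L(x',Y',z')d+\mu\|S'^{-1/2}\Delta G(x';d)S'^{-1/2}\|^2\Bigr).
\]
At a BKKT triplet, this is the least eigenvalue of the reduced Hessian of the barrier problem. The point $u_0:=(\xs,S_{\mu},Y_{\mu},z)$ is a BKKT triplet of the perturbed problem together with its slack. By the limit above, we can choose $a_{\mu}\to0$ so that $\kappa(u_0)<0$. The perturbation then vanishes as $\mu\to0$. Lemma~\ref{lem:std} supplies a BKKT triplet with slack, say $u_1$, that locally minimizes the perturbed barrier problem, so $\kappa(u_1)\ge0$. Its $x$-component tends to $\xs$, and its multipliers approach $\Lambda(\xs)$. The two BKKT points differ, so (c) fails.

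Join $u_0$ to $u_1$ by interpolating $x'$, $z'$, and $V:=Y'-S'$ linearly, and recovering
\[
Y'=\tfrac12\bigl(V+(V^2+4\mu I)^{1/2}\bigr),\qquad S'=Y'-V.
\]
Along this curve $S'\in\Sm_{++}$, $S'Y'=\mu I$, and $\kappa$ is continuous. Hence $\kappa(u')=0$ at some point $u'$ of it. As $\Lambda(\xs)$ is convex, $(V,z')=(\bar Y-\Gs,\bar z)+\mathrm{o}(1)$ for some $(\bar Y,\bar z)\in\Lambda(\xs)$ depending on $\mu$. Since $((\bar Y-\Gs)^2)^{1/2}=\bar Y+\Gs$, it follows that $u'=(\xs,\Gs,\bar Y,\bar z)+\mathrm{o}(1)$. Thus $u'$ becomes a BKKT triplet with slack after we add a vanishing linear term to $\tilde f$ and vanishing constants to $\tilde G$ and $h$. These changes do not affect $\kappa$. Let $d$ attain $\kappa(u')=0$, and put $W:=-\mu S'^{-1}\Delta G(x';d)S'^{-1}$. The optimality condition for $d$ gives $\zeta$ such that $(d,W,\zeta)$ is in the kernel of $\mathcal A(x',Y',z')$. So (d) fails.
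\end{proof}

\section{Concluding remarks and future work}\label{sec:4}
Under the MFCQ and the SSOSC on the relative interior of the multiplier set, the final part of the central path of a nonconvex NSDP can be followed at the rate known for linear problems. Nonconvexity and degeneracy affect only where this part begins.

The quadratic update of the slack is essential to the result. For $M>2$, consider
\[
\min\ x_2+\bigl(\tfrac12-M^2\bigr)x_1^2\qquad\text{s.t.}\qquad\begin{bmatrix}x_1&0&0\\0&x_2&Mx_1\\0&Mx_1&1\end{bmatrix}\in\mathbb S^3_+.
\]
At $\xs=0$ the MFCQ holds, and the only multiplier is $Y=\operatorname{diag}(0,1,0)$. On $\mathcal D(Y)=\{d\mid d_2=0\}$ the left side of \eqref{ssosc} equals $d_1^2$, so Theorem~\ref{thm:1} applies. The central path is $x(\mu)=(\sqrt\mu,(1+M^2)\mu)$. From $w(\mu)$, the classical Newton step with matrix $\mathcal A(w(\mu))$ and target $(1-\theta)\mu$ changes $x$ by $-\theta\mu\dot x(\mu)$. After this step,
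\[
x_2-M^2x_1^2=\mu\bigl(1-\theta-M^2\theta^2/4\bigr).
\]
So the full classical step leaves the cone whenever $\theta\ge2/M$, however small $\mu$ is. A linearly updated slack does not help, because $G$ is affine.

Two questions remain. First, we have not optimized the exponents $c$, $c'$, and $c''$, and it would be useful to know the true size of the region where the rate holds. Second, we prove convergence of $x^k$ and of the KKT residual, but make no claim that the multipliers $(Y_k,z^k)$ converge to a single point.

\appendix
\section{Omitted proofs}
\subsection{Proof of Lemma~\ref{lem:std}}\label{app:1}
Let $d$ be the direction in the MFCQ. If the multipliers in item~1 were unbounded, normalizing them would give $(Y,z)\ne0$ with $Y\succeq O$, $Y\bullet\Gs=0$, and $\JG(\xs)^{\ast}Y=\nabla h(\xs)z$. Then $Y\bullet(\Gs+\Delta G(\xs;d))=0$, so $Y=O$ and $z=0$, a contradiction. The rest of item~1 follows by continuity.

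For item~2, shrink $\rho$ so that $\xs$ is the only minimizer on the closed $\rho$-ball and the MFCQ persists there. There is a curve in $\{h=0\}$ leaving $\xs$ with velocity $d$. Along it, $G=(1-t)\Gs+t(\Gs+\Delta G(\xs;d))+\mathrm{o}(t)$ is positive definite for small $t>0$. Fix such a point $x'$, close enough to $\xs$ that $f(x')<f(x)$ for all feasible $x$ with $\|x-\xs\|=\rho$. By the implicit function theorem, perturbed problems have feasible points that tend to $x'$ as the perturbation vanishes.

For $\mu\ge0$, minimize the perturbed barrier function, or the perturbed objective if $\mu=0$, over the feasible part of the ball. Since $\log\det G$ is uniformly bounded above, minimizers exist. For the same reason, as $\mu$ and the perturbation vanish, they accumulate only at feasible points with $f\le f(x')$. They are therefore eventually interior to the ball, and so satisfy the BKKT or KKT conditions. \qed

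\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:2}
We treat both assertions together. If one fails, there are $\Gamma_j\to\infty$, $\Phi_j\to\Phi$, and KKT points $x^j\to\xs$ of $\Phi_j$ that are not $\Gamma_j$-regular. For the first assertion, $\Phi_j=\Phi$ and $x^j=\xs$, and we fix $(\Yo,\zo)\in\operatorname{ri}\Lambda(\xs)$. For large $j$, the MFCQ and (R1) hold, and so does (R2) by Lemma~\ref{lem:std}. Hence (R3) is violated by some $(Y_j,z^j)$ and some unit vector $d^j$. Along a subsequence, $(Y_j,z^j)\to(Y,z)\in\Lambda(\xs)$ and $d^j\to d$.

For the first assertion we also have $Y\succeq\alpha\Yo$ with $\alpha=1/(10m)$. Then $((Y,z)-\alpha(\Yo,\zo))/(1-\alpha)\in\Lambda(\xs)$, so $(Y,z)\in\operatorname{ri}\Lambda(\xs)$. In both cases, therefore, the SSOSC holds at $(Y,z)$.

The first term of $q$ stays bounded and the other two are nonnegative, so $\nabla h(\xs)^{\top}d=0$. Fix $t>0$. For large $j$ we have $(G_j(x^j)+\Gamma_j^{-1}I)^{-1}\succeq(G_j(x^j)+tI)^{-1}$, and in the limit
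\[
d^{\top}\nabla^2_{xx}L(\xs,Y,z)d+2Y\bullet\bigl(A(d)(\Gs+tI)^{-1}A(d)\bigr)\le0.
\]
As $t\to0$, $(\Gs+tI)^{-1}=t^{-1}E_{\ast}E_{\ast}^{\top}+\Gs^{\dag}+\mathrm{o}(1)$. This forces $Y^{1/2}A(d)E_{\ast}=O$, so $d\in\mathcal D(Y)$. The left side of \eqref{ssosc} is then nonpositive, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:newton}}\label{app:3}
We use Proposition~\ref{prop:sc} throughout. Write $H:=\nabla^2_{xx}L(x,Y,z)$ and
\[
\widehat X:=U^{-1/2}XU^{-1/2},\qquad\widetilde K:=U^{-1/2}KU^{1/2},\qquad J:=\widehat{\mu S^{-1}}=I-P.
\]
Then $O\preceq J\preceq I$ and $\|K\|^2=\tr\widetilde K^2\le|K|^2$. Also $Q=Q_{\ast}+\OG(\eta)$, and $S^{1/2}U^{1/2}$ and $PU^{1/2}$ are $\OG(\sqrt\mu)$.

In Steps 1--3, $(d,K,W,\zeta)$ is any solution of \eqref{N1}--\eqref{N4} with the right sides multiplied by $\lambda\in\{0,1\}$, and $N:=|d|+|K|+\delta$.

\medskip\noindent\emph{Step 1: the multiplier step.} The right side of \eqref{N4} is $-\mathcal L_SB$. Substituting $Y=\mu S^{-1}+B$ gives
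\begin{equation}\label{W}
W=-\lambda B-\mu(KS^{-1}+S^{-1}K)-Z,\qquad Z:=\mathcal L_S^{-1}(BKS+SKB).
\end{equation}
Let $X:=BK$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_i$, the matrix $U$ is diagonal and
\begin{equation}\label{Z}
Z_{ij}=\frac{s_jX_{ij}+s_iX_{ji}}{s_i+s_j}.
\end{equation}
Thus $\widehat Z_{ij}$ is a convex combination of $\widehat X_{ij}$ and $\widehat X_{ji}$. Since $\widehat X=\widehat B\widetilde K^{\top}$, we get $|Z|_{\ast}\le\sqrt2\,\delta|K|$. From $\widehat W=-\lambda\widehat B-\widetilde KJ-J\widetilde K^{\top}-\widehat Z$ we obtain $|W|_{\ast}\le\delta+2.1|K|$. In particular $\|W\|\lesssim N$, and $\|\zeta\|\lesssim N$ by \eqref{N1} and \eqref{mult}. By \eqref{N1} and (C4),
\[
\JG(\xs)^{\ast}W-\nabla h(\xs)\zeta=Hd+\lambda g+\OG(\eta N)=\OG(\eta N).
\]
Hence
\begin{equation}\label{Wbound}
|(W,\zeta)|_{\ast}\le\delta+2.1|K|+\OG(\eta N).
\end{equation}

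\medskip\noindent\emph{Step 2: the term $KSK$ contains the sigma term.} By \eqref{N2} and (C4),
\begin{equation}\label{KS}
\|KS^{1/2}\|^2=\tfrac12K\bullet\bigl(\Delta G(x;d)+\lambda R\bigr)\le\tfrac12|K|\,\delta\mu^{3/8}+\OG(\sqrt\mu\,N^2).
\end{equation}
So $\|KS^{1/2}\|\lesssim\mu^{3/16}N$. Since $KSKU^{1/2}=(KS^{1/2})(S^{1/2}U^{1/2})\widetilde K$, we have
\begin{equation}\label{KSK}
\|KSU^{1/2}\|\lesssim\mu^{11/16}N,\qquad\|KSKU^{1/2}\|\lesssim\mu^{11/16}N^2.
\end{equation}
Let $E:=SK-A(d)$. By \eqref{N2}, $E=(\Delta G(x;d)-A(d))+\lambda R-KS$. Then \eqref{basic2}, (C4), and \eqref{KSK} give
\begin{equation}\label{E}
\|EU^{1/2}\|\lesssim\eta\sqrt\mu\,N.
\end{equation}
Since $S=T+SQS$, we have $KSK=KTK+(A(d)+E)^{\top}Q(A(d)+E)$. Therefore, for every $W'\in\Sm$,
\begin{equation}\label{sigma}
W'\bullet KSK=W'\bullet KTK+W'\bullet\bigl(A(d)Q_{\ast}A(d)\bigr)+\OG(\eta\mu N^2|W'|_{\ast}),
\end{equation}
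where $W'\bullet KTK=\mu\,\widehat{W'}\bullet(\widetilde K^{\top}\widetilde K)$.

\medskip\noindent\emph{Step 3: size of the step.} Take the inner product of \eqref{N1} with $d$ and of \eqref{N4} with $K$. Using \eqref{N2} and \eqref{N3}, we find
\begin{equation}\label{energy}
d^{\top}Hd+2Y\bullet KSK+2\mu\|K\|^2=-\lambda\bigl(g^{\top}d+2\tr(BKS)+W\bullet R-\zeta^{\top}h(x)\bigr).
\end{equation}
As $Y=U+B-\Gamma\mu I$ and $\Gamma T\preceq I$, we have $Y\bullet KTK+\mu\|K\|^2\ge(1-\delta)\mu|K|^2$. Moreover $|Y|_{\ast}\lesssim1$, and $\nabla h(\xs)^{\top}d=\OG(\eta\sqrt\mu N)$ by \eqref{N3} and \eqref{basic1}. So \eqref{sigma} with $W'=Y$ shows that the left side of \eqref{energy} is at least
\[
\mu\bigl(|d|^2+1.99|K|^2\bigr)+\OG(\eta\mu N^2).
\]
On the right side, $S=T+SP$ and $KS=A(d)+E^{\top}$ give
\[
\tr(BKS)=\mu\tr(\widehat B\widetilde K^{\top})+\tr(A(d)PB)+\tr\bigl(PU^{1/2}\widehat B\,(EU^{1/2})^{\top}\bigr).
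\]
The first term is at most $\mu\delta|K|$ in absolute value, and the last is $\OG(\eta\mu N^2)$. We apply (C2), (C3), and \eqref{Wbound} and divide by $\mu$. For large $c$, this yields
\[
|d|^2+1.99|K|^2\le\delta|d|+4.1\delta|K|+\delta^2+0.01\bigl(|d|^2+|K|^2+\delta^2\bigr).
\]
Completing the squares gives $|d|,|K|\le3\delta$. Then $|(W,\zeta)|_{\ast}\le8\delta$ by \eqref{Wbound}.

For $\lambda=0$ the solutions form a bounded linear space, so the system is nonsingular. From now on $\lambda=1$ and $N\le7\delta$. Since $\|d\|\lesssim\delta\sqrt\mu$, the segment from $x$ to $x+d$ lies in $\ball$.

\medskip\noindent\emph{Step 4: the new norms and (C1).} Let $k:=|K|\le3\delta$. Then $I+K$ is invertible, so $S_+\in\Sm_{++}$. With $F:=(I+\widetilde K)^{-1}$, we have $\widehat{\mu S_+^{-1}}=FJF^{\top}$, where hats still refer to the old $U$. The Neumann series of $F$ gives
\begin{gather*}
\|\widehat{U_+}-I\|=\|FJF^{\top}-J\|\le(1-k)^{-2}-1\le7\delta,\\
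\|FJF^{\top}-J+\widetilde KJ+J\widetilde K^{\top}\|\le(1-k)^{-2}-1-2k\le3.2k^2.
\end{gather*}
The first line proves the assertion on $U_+$. By \eqref{sc}, $q(Y_+,z_+;\cdot)$ lies between $(1\pm16\delta)\,q(Y,z;\cdot)$. So it is positive definite, and the old and new norms in (C1)--(C3) agree up to a factor $1.1$. By \eqref{W} and the second line,
\[
|B_+|_{\ast}\le3.2k^2+\sqrt2\,\delta k\le34\delta^2.
\]
Since $1.1\cdot34\delta^2\le\delta/2$, (C1) holds at $u_+$ with $\delta/2$.

\medskip\noindent\emph{Step 5: (C3) and (C4).} By \eqref{N1}--\eqref{N3} and Taylor's formula, for all $d'$,
\begin{align}
R_+&=\tfrac12D^2G(\xs)[d,d]-KSK+\OG(\eta\mu\delta^2),\label{Rplus}\\
h(x_+)&=\tfrac12D^2h(\xs)[d,d]+\OG(\eta\mu\delta^2),\notag\\
g_+^{\top}d'&=-W\bullet D^2G(\xs)[d,d']+\zeta^{\top}D^2h(\xs)[d,d']+\OG(\eta\sqrt\mu\,\delta\|d'\|).\label{gplus}
\end{align}
Let $|(W',\zeta')|_{\ast}\le1$. By \eqref{sigma} and \eqref{sc},
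\begin{align*}
W'\bullet R_+-\zeta'^{\top}h(x_+)&=-\tfrac12q'(W',\zeta';d,d)-W'\bullet KTK+\OG(\eta\mu\delta^2)\\
&\le\mu\bigl(|d|^2+k^2\bigr)+\OG(\eta\mu\delta^2)\le19\delta^2\mu .
\end{align*}
This gives (C3) with $\delta/2$. Next, \eqref{KS}, \eqref{KSK}, \eqref{Rplus}, and \eqref{gplus} show that
\[
\|g_+\|\lesssim\delta\sqrt\mu,\qquad\|R_+\|\le\tfrac32\delta^2\mu^{3/8}+\OG(\delta\sqrt\mu),\qquad\|R_+U_+^{1/2}\|\le1.1\|R_+U^{1/2}\|\lesssim\delta\mu^{11/16}.
\]
As $\mu^{1/16}\le\eta$, (C4) holds with $\delta/2$.

\medskip\noindent\emph{Step 6: (C2).} By \eqref{W}, $Y_++KY=\mu S^{-1}(I-K)+X'$, where $X':=KB-Z$. By \eqref{Z},
\[
(SX')_{ij}=\frac{s_is_j}{s_i+s_j}(X_{ji}-X_{ij}).
\]
The fraction is at most $\sqrt{s_is_j}$. So $\|SX'\|\le2\|S^{1/2}XS^{1/2}\|\lesssim\mu\|\widehat X\|\lesssim\mu\delta^2$. Since $(I+K)Y_+=Y_++KY+KW$,
\[
S_+B_+=S_+Y_+-\mu I=-\mu K^2+(I+K)SX'+SKW+KSKW.
\]
Here $SK=A(d)+E$ and $W=U^{1/2}\widehat WU^{1/2}$. Thus \eqref{KSK} and \eqref{E} give $S_+B_+=A(d)W+\OG(\eta\sqrt\mu\,\delta)$. By Step 5, $Q_+=Q_{\ast}+\OG(\eta)$, and hence
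\[
P_+B_+=Q_{\ast}A(d)W+\OG(\eta\sqrt\mu\,\delta).
\]
Combining this with \eqref{gplus} and \eqref{sc}, we obtain for all $d'$
\[
g_+^{\top}d'+2\tr(A(d')P_+B_+)=q'(W,\zeta;d,d')+\OG(\eta\mu\delta|d'|)\le\bigl(48\delta+\OG(\eta)\bigr)\delta\mu|d'|.
\]
Since $1.1\cdot48\delta<0.27$, (C2) holds with $\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:4}
Write $\mu:=\mu_0$. Let $t_0:=\Gamma^{c_1}$, where the absolute constant $c_1\ge1$ is fixed in Step 2, and let $\Gamma':=2t_0$. For the analysis only, consider the problems $\Phi_t$ with objective $f+\frac t2\|x-\xs\|^2$, $0\le t\le t_0$, and the original constraints. The point $\xs$ is $\Gamma'$-regular for each of them, with the same $(\Yo,\zo)$ and $\Lambda_{\Gamma'}$, and with forms $q_t=q_0+t\|d\|^2$. We choose $c'$ after $c_1$, so large that $r$ is $c$-admissible for $\Gamma'$ and $\mu$ is below the fixed powers of $1/t_0$ needed below. Centeredness and the sets $\mathcal N_t(\mu)$ refer to $\Phi_t$ and $\Gamma'$. The exponents hidden in $\lesssim$ and $\OG$ do not depend on $c_1$.

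\medskip\noindent\emph{Step 1: a convex model.} Let $S(d,\sigma):=G(\hat x)+\Delta G(\hat x;d)+\sigma I$. On the affine set $h(\hat x)+\nabla h(\hat x)^{\top}d=0$, consider
\[
\varphi_{\nu}(d,\sigma):=\frac1\nu\Bigl(\nabla f(\hat x)^{\top}d+\frac{t_0}2\|d\|^2+\frac\sigma\mu\Bigr)-\log\det S(d,\sigma)-\log\sigma .
\]
This is a convex quadratic plus a self-concordant barrier with parameter $m+1$. Its Hessian dominates $\operatorname{diag}((t_0/\nu)I,\sigma^{-2})$. We use the following facts \cite[Section~4.1]{Ne}. If the Newton decrement of a standard self-concordant function is $\lambda<1$, then a minimizer exists within local distance $\lambda/(1-\lambda)$, and a full Newton step stays in the domain and gives a decrement at most $(\lambda/(1-\lambda))^2$.

When $\nu$ decreases to $\nu'$, the Hessian grows, so the decrement becomes at most $(\nu/\nu')\lambda+(\nu/\nu'-1)\sqrt{m+1}$. One step per factor $1-1/(20\sqrt{m+1})$ therefore maintains $\lambda\le0.1$.

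Start with $\nu=\mu^{-4}$, $\sigma=(m+1)\mu^{-3}$, and the least-norm solution $d$ of the linear constraints. By \eqref{mult}, $\|d\|\lesssim\mu^2$. At this point $\nabla_d\varphi_\nu=\OG(\mu^3)$ and $\partial_\sigma\varphi_\nu=m/\sigma-\tr S^{-1}=\OG(\sigma^{-2})$, so $\lambda\lesssim\mu$. Thus $\mathrm{O}(\sqrt m\log(1/\mu))$ steps lead to a point $(d,\sigma)$ within local distance $\mu^2$ of the minimizer of $\varphi_{\mu}$. Set
\[
x:=\hat x+d,\qquad S:=S(d,\sigma),\qquad Y:=\mu S^{-1},
\]
and let $z$ minimize $\|\nabla_xL(\hat x,Y,z)+t_0d\|$.

\medskip\noindent\emph{Step 2: this point is centered for $\Phi_{t_0}$.} First consider the exact minimizer. There $\nabla_xL(\hat x,Y,z)+t_0d=0$ and $\sigma(1/\mu-\tr Y)=\mu$. Subtract $\nabla_xL(\hat x,\Yo,\zo)=\OG(\mu^2)$ from the first equation and multiply by $d$. Since $G(\hat x)-\Gs$ and $h(\hat x)$ are $\OG(\mu^2)$, we get
\[
\Theta:=t_0\|d\|^2+Y\bullet\Gs+\Yo\bullet S+\sigma(1/\mu-\tr\Yo)=(m+1)\mu+\OG(\mu^2)\bigl(1+\|d\|+\|(Y,z)\|\bigr).
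\]
All terms of $\Theta$ are nonnegative. By \eqref{mult}, $\|(Y,z)\|\lesssim1+t_0\|d\|+Y\bullet\Gs\lesssim t_0(1+\Theta)$. Hence $\Theta\le(m+\frac32)\mu$, and then $\|(Y,z)\|\lesssim1$.

Passing to the computed point changes $d$ by at most $\mu^2$, and changes $S$ and $\sigma$ by factors $1\pm\mathrm{O}(\mu^2)$. So the computed point satisfies
\[
\|d\|^2\lesssim\mu/t_0,\quad\sigma\lesssim\mu^2,\quad\|(Y,z)\|\lesssim1,\quad\Yo\bullet S\le3m\mu,\quad\|\nabla_xL(\hat x,Y,z)+t_0d\|\lesssim\mu .
\]
The fourth bound gives $U\succeq Y\succeq\Yo/(3m)$. The residuals for $\Phi_{t_0}$ satisfy
\[
B=O,\qquad\|g\|\lesssim\sqrt{\mu/t_0},\qquad\|R\|+\|h(x)\|\lesssim\mu/t_0 .
\]
For large $c_1$ we have $q_{t_0}(Y,z;d')\ge\frac{t_0}2\|d'\|^2$. Also $\|U\|\lesssim1$, and so $\|(W,\zeta)\|\lesssim|(W,\zeta)|_{\ast}$ by \eqref{mult}. Thus (C1)--(C3) hold with $\delta\lesssim1/t_0$. We fix $c_1$ so that they hold with $\delta=\frac1{350}$. For large $c'$, (C4) holds with this $\delta$ as well, and $\|x-\xs\|\le r/4$. So the point is $\frac1{350}$-centered and lies in $\mathcal N_{t_0}(\mu)$.

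\medskip\noindent\emph{Step 3: removing the proximal term.} While $t>\mu$, replace $t$ by $t':=(1-1/(1000\sqrt m))t$, and take one Newton step at $\mu$ for the objective $f+\frac{t'}2\|x-\hat x\|^2$. We claim that the iterate remains a $\frac1{350}$-centered point of $\mathcal N_t(\mu)$.

Let $u$ be such a point. Since $q_0$ satisfies (R3), we have $q_t\ge t\|\cdot\|^2$ at every point satisfying \eqref{H}. For the same reason, \eqref{gap} gives $t\|\bar x-\xs\|^2\le2m\mu$ for the BKKT point $\bar x$ of $\Phi_t$. The steps $d^j$ that lead from $x$ to $\bar x$ in Lemma~\ref{lem:recenter} satisfy $\sqrt t\,\|d^j\|\le3\delta_j\sqrt\mu$. Hence
\[
\sqrt t\,\|x-\xs\|\le1.5\sqrt{m\mu}.
\]
Replacing $t$ by $t'$ changes $g$ by $(t'-t)(x-\xs)$. This changes the left side of (C2) by at most $0.0015\,\mu|d|$, and $q_{t'}\ge0.999\,q_t$. The effect on (C4) is negligible, because the change in $g$ has norm at most $\sqrt{t_0\mu}$. So $u$ is $0.0045$-centered for $\Phi_{t'}$.

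Using $\hat x$ in place of $\xs$ adds $p=t'(\xs-\hat x)$ to the gradient, and $\|p\|\le\mu$. For large $c'$, adding or removing $p$ changes $\delta$ by less than $10^{-4}$. By Remark~\ref{rem:tilt}, the new point is therefore $(\frac1{400}+10^{-4})$-centered for $\Phi_{t'}$, and $\frac1{400}+10^{-4}<\frac1{350}$. The other two conditions defining $\mathcal N_{t'}(\mu)$ follow from Lemma~\ref{lem:recenter} and Proposition~\ref{prop:newton}, as in the proof of Theorem~\ref{thm:1}. This proves the claim.

After $\mathrm{O}(\sqrt m\log(t_0/\mu))=\mathrm{O}(\sqrt m\log(1/\mu))$ steps we have $t\le\mu$. Setting $t=0$ then changes $g$ by at most $\mu$ and $q_t(d)$ by at most $\mu\|d\|^2$, so the point lies in $\mathcal N_0(\mu)$. Theorem~\ref{thm:1}, applied with $\Gamma'$, completes the proof. \qed

\end{document}
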